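# Power and Limitations of Aggregation under Nonlinear Constraints and Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compound AI system can query one model under several prompts and combine the responses. Ananthakrishnan and Jagadeesan (2026) characterized when the combination can lie beyond the reach of every single prompt. Their theorem assumes a polyhedral cone of feasible outputs and an unrestricted number of linear features, and they left nonlinear limitations open. We give necessary and sufficient conditions for an arbitrary feasible set, which need not be convex or conic. One condition covers linear features of each given rank, and another covers each given number of concave or quasiconcave features. In dimension $M$, the worst-case number of linear features needed is exactly $M-1$ for cones and exactly $\lfloor M^2/4\rfloor$ in general. In the original setting, our condition has no margin or multipliers, and deciding it is NP-complete. Finally, on any convex cone of dimension at least three, two concave features can give power to every operation whose result differs from all of its inputs.

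## 1 Introduction

Many AI systems run several copies of one model, give each copy its own prompt, and merge what comes back. Since the copies are identical, it is not obvious that merging can produce anything that one well-chosen prompt could not.

Ananthakrishnan and Jagadeesan [2026], henceforth AJ, made this question precise in a principal-agent framework based on Kleinberg and Raghavan [2020]. Outputs are vectors in $\mathbb R^M_{\ge0}$, and a feasible set describes what the model can do. A prompt is a reward function that sees an output only through $N$ features. An aggregation operation is *elicitability-expanding* if, for some features, all of its inputs can be elicited but its result cannot.

AJ's main result (their Theorems 4.3 and 4.4) characterizes these operations, with three restrictions. The feasible set must be a polyhedral cone. The features must be linear, up to monotone rescaling. The number of features is not controlled: the construction can use about $M^2/4$ of them, although features are meant to be coarser than outputs. AJ pose the removal of the first two restrictions as an open direction.

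In this work, we address all three. We allow any feasible set (Section 2) and introduce two mechanisms, *direction expansion* and *hull escape* (Section 3).

For linear features, direction expansion characterizes the power of aggregation at every rank of the feature weights matrix (Theorems 4.1 and 4.2). On cones, convex or not, it determines the least number of features for each operation. We also find the exact worst-case number of features (Theorem 4.3). In AJ's own setting with $K$ agents, this number is $\min\{K,M-1\}$, so the features can always be taken coarser than the outputs.

For nonlinear features, hull escape characterizes the power of aggregation at every number of features (Theorem 4.4). This shows that AJ's impossibility results depend on exact linearity of the features. They fail for two concave features that are arbitrarily close to linear (Corollary 4.5).

Finally, we return to polyhedral cones (Section 4.3). We eliminate the margin from AJ's condition, give a combinatorial formula for the number of features when there are no constraints, and prove that recognizing elicitability-expansion is NP-complete.

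### 1.1 Related Work

**Aggregation and reward design.** The closest work is AJ. The framework, elicitability-expansion, feasibility expansion, support expansion and binding set contraction are theirs. We also borrow two proof ideas from them. One is to build features whose improving directions are generated by a single direction and the orthant. The other is to use one feature for each pair of a positive and a negative coordinate of that direction. Kleinberg and Raghavan [2020] characterized elicitability for a single unconstrained agent, showed that linear rewards suffice, and proved hardness of optimizing over elicitable outputs for fixed features. Alon et al. [2020] study one reward shared by several agents.

**Multiobjective optimization and revealed preference.** Elicitability is weak Pareto efficiency with respect to the features, and the scalarization facts in Lemma 4.9 are classical [Ehrgott, 2005]. Ward [1989] and Ehrgott and Nickel [2002] bound how many of a *given* list of objectives are needed to decide efficiency, the latter using Helly's theorem. Inverse multiobjective optimization fits objectives under which observed points are efficient [Dong and Zeng, 2018; Gebken and Peitz, 2019]. Chambers and Echenique [2021] ask when an allocation is efficient for some utilities consistent with choice data. In our problem, the objectives must make several points efficient, each at its own budget, and make one further point inefficient. Our concave features are minima of affine functions, in the manner of Afriat [1967]. Our quadratic lower bound is a fooling-set argument, as in communication complexity [Kushilevitz and Nisan, 1997].

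## 2 Model

Throughout, $M\ge2$ and $K\ge1$. We write $\|x\|$ for the $\ell_1$ norm, $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, and $S(x)$ for the support of $x$. Vector inequalities are coordinatewise, and $u\gg v$ means that $u_i>v_i$ for every $i$.

### 2.1 Output space

The feasible set is an arbitrary set $\mathcal B\subseteq\mathbb R^M_{\ge0}$. We call it a *cone* if $t\mathcal B=\mathcal B$ for all $t>0$. Cones need not be convex. AJ treat the case $\mathcal B=\{x\ge0:Cx\le0\}$ with $C\in\mathbb R^{L\times M}$. The feasible outputs that cost no more than $x$ form the set
$$\mathcal B_x=\{z\in\mathcal B:\|z\|\le\|x\|\}.$$

### 2.2 Reward and Budget Specification

**Features.** Features are nondecreasing functions $F_1,\dots,F_N:\mathbb R^M_{\ge0}\to\mathbb R$. We call them *linear* if $F_j(x)=f_j(\alpha_j\cdot x)$, where each $f_j$ is strictly increasing and the $\alpha_j$ are the rows of a nonnegative matrix $\alpha$ with no zero row. This includes AJ's features. The $f_j$ do not affect elicitability (Lemma 4.9), so we take them to be the identity.

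**Rewards.** A reward is a nondecreasing function $R:\mathbb R^N\to\mathbb R$ with $R(w')>R(w)$ whenever $w'\gg w$. Given $R$ and a budget $E>0$, an agent maximizes $R(F(z))$ over all $z\in\mathcal B$ with $\|z\|\le E$.

AJ use a smaller class, in which $R$ must increase strictly in some one feature. When $\mathcal B$ is convex and the features are concave, the two classes elicit exactly the same outputs (Lemma 4.9). In particular, they agree throughout AJ's setting. Outside the convex case, our results refer to the class defined here, which includes rewarding the worst-performing feature.

### 2.3 Elicitability

An output is *elicitable* if it solves the agent's problem for some reward and budget. An *operation* $x^{(1)},\dots,x^{(K)}\to x^{(A)}$ consists of nonzero inputs $x^{(k)}\in\mathcal B$ and a nonzero aggregate $x^{(A)}\ge0$.

**Definition 2.1** (Elicitability-expansion; AJ). An operation is **elicitability-expanding** relative to features $F$ if every $x^{(k)}$ is elicitable and $x^{(A)}$ is not.

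## 3 Mechanisms for Elicitability-Expansion

Following AJ, an operation implements **feasibility expansion** if $x^{(A)}\notin\mathcal B$. Their other two mechanisms refer to a finite list of linear constraints. We replace them by two mechanisms that make sense for every feasible set.

**Mechanism 1: Direction expansion.** The aggregate may admit a deviation that none of the inputs admits.

**Definition 3.1** (Viable directions). For $x\in\mathcal B$, let
$$T(x)=\operatorname{cl}\{t(z-x)-v:\ t\ge0,\ z\in\mathcal B_x,\ v\in\mathbb R^M_{\ge0}\}.$$

The set $T(x)$ contains $0$ and lies in the halfspace $\{d:\mathbf 1\cdot d\le0\}$. It is preserved by positive scaling and by subtracting nonnegative vectors. It need not be convex.

**Definition 3.2** (Direction expansion). An operation with $x^{(A)}\in\mathcal B$ implements **direction expansion of order $r$** if some affine subspace of $\mathbb R^M$ of codimension at most $r$ meets $T(x^{(A)})$ and has positive distance from every $T(x^{(k)})$.

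The sets $T(x^{(k)})$ are closed, and a point is an affine subspace. So direction expansion holds for some order if and only if
$$T(x^{(A)})\not\subseteq T(x^{(1)})\cup\dots\cup T(x^{(K)}).\tag{1}$$

**Example 3.3.** Let $\mathcal B=\{x\in\mathbb R^3_{\ge0}:8\|x\|_2^2\le3\|x\|^2\}$, a circular cone. Consider the averaging operation $(2,1,1),(1,2,1)\to(1.5,1.5,1)$, with features $x_1$ and $x_2$. A coordinate $t$ of a feasible vector of norm $4$ satisfies $t^2+(4-t)^2/2\le6$, so $t\le2$. Each input therefore maximizes one feature at budget $4$. The aggregate is beaten on both features by the feasible vector $(1.6,1.6,0.8)$.

One linear feature cannot have this effect, because an average of maximizers is a maximizer. By Theorems 4.1 and 4.2 below, the operation implements direction expansion of order two but not of order one.

**Mechanism 2: Hull escape.** With nonlinear features, a direction can be profitable at one output and unprofitable at another. The positions of the outputs then matter.

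**Definition 3.4** (Hull escape). An operation with $x^{(A)}\in\mathcal B$ implements **hull escape of order $N$** if there are $y\in\mathcal B_{x^{(A)}}$ and possibly empty sets $I_1,\dots,I_N$ such that:

- $I_1\cup\dots\cup I_N=\{k:\|x^{(k)}\|\ge\|y\|\}$;
- for each $j$, no point $v$ of $H_j=\operatorname{conv}\big(\{y\}\cup\{x^{(k)}:k\in I_j\}\big)$ satisfies $v\le x^{(A)}$.

**Example 3.5.** Let $\mathcal B=\mathbb R^3_{\ge0}$ and consider $(3,1,2),(1,3,2)\to(2,2,2)$. All three vectors have full support, so none of AJ's mechanisms is implemented. Hull escape of order two holds with $y=(2.5,2.5,1)$ and $I_j=\{j\}$. For any $\varepsilon>0$, let $F_j(x)=\|x\|+\varepsilon\min\{x_j,3\}$ for $j=1,2$. Then $x^{(j)}$ maximizes $F_j$ at budget $6$, while $y$ beats the aggregate on both features.

## 4 Characterizing Elicitability-Expansion

We now show that these mechanisms account for all of the power of aggregation. Full proofs are in Appendix A.

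### 4.1 Necessary and sufficient conditions for linear features

**Theorem 4.1** (Sufficient). *Let $\mathcal B\subseteq\mathbb R^M_{\ge0}$ be arbitrary and let $r\ge1$. An operation that implements feasibility expansion, or direction expansion of order $r$, is elicitability-expanding relative to linear features with $\operatorname{rank}\alpha\le r$. If $\mathcal B$ is a cone, then $\alpha$ can be chosen with at most $\min\{r,M-1\}$ rows.*

**Theorem 4.2** (Necessary). *Let $\mathcal B\subseteq\mathbb R^M_{\ge0}$ be arbitrary and let $r\ge1$. An operation that is elicitability-expanding relative to linear features with $\operatorname{rank}\alpha\le r$ implements feasibility expansion or direction expansion of order $r$.*

Thus (1) answers AJ's question for a feasible aggregate on every feasible set.

For an operation that is elicitability-expanding relative to some linear features, let $N^*$ be the least number of such features. On a cone with a feasible aggregate, $N^*$ equals the least order of direction expansion. The next theorem determines how large $N^*$ can be.

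**Theorem 4.3** (Number of features). *For every $M\ge2$, the largest possible value of $N^*$ is as follows.*

| Feasible set | Number of inputs | Largest $N^*$ |
|---|---|---|
| Convex cone | $K$ | $\min\{K,M-1\}$ |
| Arbitrary cone | unrestricted | $M-1$ |
| Convex set | $K$ | $\min\{K,\lfloor M^2/4\rfloor\}$ |
| Arbitrary set | unrestricted | $\lfloor M^2/4\rfloor$ |

*The first two values are attained on $\mathbb R^M_{\ge0}$, and the last two on a polytope.*

**Key proof ideas.** If a deviation $d$ from the aggregate improves every feature, then so does every vector near $d+\ker\alpha$. This gives the affine subspace. Conversely, a slightly lowered copy of the affine subspace, together with the orthant, generates a polyhedral cone whose facets serve as features.

On a cone, only budget-neutral deviations matter, so adding a multiple of $\mathbf 1$ to a row of $\alpha$ changes nothing. We can therefore enclose the normalized rows in a simplex, keep only its vertices, and restore nonnegativity afterwards. The quadratic lower bound shows that no such reduction exists for general convex sets.

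### 4.2 Necessary and sufficient conditions for nonlinear features

**Theorem 4.4.** *Let $\mathcal B\subseteq\mathbb R^M_{\ge0}$ be arbitrary and let $N\ge1$. The following are equivalent for any operation.*

1. *It is elicitability-expanding relative to some $N$ quasiconcave features.*
2. *It implements feasibility expansion or hull escape of order $N$.*
3. *It is elicitability-expanding relative to some $N$ features that are smooth, nonnegative, concave and strictly increasing in every coordinate.*

On convex cones, the condition is almost always met with $N=2$.

**Corollary 4.5.** *Let $\mathcal B$ be a convex cone of dimension at least three, and let $x^{(A)}\in\mathcal B$.*

1. *The operation is elicitability-expanding relative to some two smooth concave features if and only if $x^{(A)}$ differs from every input.*
2. *Suppose that $x^{(A)}$ is not a positive multiple of any input, and let $\varepsilon\in(0,1)$. Then the operation is elicitability-expanding relative to two features, each of which is the minimum of two linear forms with all weights in $[1-\varepsilon,1+\varepsilon]$.*

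The features in part 2 are homogeneous, so the budget only rescales elicitable outputs, as it does in AJ's setting.

### 4.3 Connection to support expansion and binding set contraction

In this subsection the features are linear and $\mathcal B=\{x\ge0:Cx\le0\}$. Let $\Gamma(x)$ consist of those vectors $g$, among the rows of $C$ and $-e_1,\dots,-e_M$, for which $g\cdot x=0$. AJ's requirement of support expansion or binding set contraction relative to $k$ says that $\Gamma(x^{(k)})\not\subseteq\Gamma(x^{(A)})$.

**Corollary 4.6.** *An operation with $x^{(A)}\in\mathcal B$ is elicitability-expanding relative to some linear features if and only if there is a vector $d$ such that:*

- *$\mathbf 1\cdot d=0$, and $g\cdot d\le0$ for all $g\in\Gamma(x^{(A)})$;*
- *for every $k$, some $g\in\Gamma(x^{(k)})$ has $g\cdot d>0$.*

*If $\mathbf 1$ and the vectors in $\Gamma(x^{(A)})\cup\bigcup_k\Gamma(x^{(k)})$ are linearly independent, this holds exactly when $\Gamma(x^{(k)})\not\subseteq\Gamma(x^{(A)})$ for every $k$.*

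AJ's condition instead asks for $d\not\le0$ with $\mathbf 1\cdot d<0$ and $g\cdot d\le0$ on $\Gamma(x^{(A)})$. For each $k$, it then asks for a nonnegative combination $w$ of $\Gamma(x^{(k)})$ that satisfies the margin inequality
$$w\cdot d>|\mathbf 1\cdot d|\,\max_i\max\{-w_i,0\}.$$
Adding $|\mathbf 1\cdot d|\,x^{(A)}/\|x^{(A)}\|$ to their witness gives ours, and subtracting a small positive multiple of $x^{(A)}$ from ours gives theirs. So the only strengthening that their mechanisms need is a budget-neutral witness common to all inputs. The last sentence of the corollary gives a case in which unstrengthened binding set contraction suffices, a question raised after AJ's Corollary 4.6.

Without constraints, $N^*$ is a hitting number.

**Proposition 4.7.** *Let $\mathcal B=\mathbb R^M_{\ge0}$. Let $\tau$ be the least size of a set $J\subseteq S(x^{(A)})$ that is contained in no $S(x^{(k)})$, with $\tau=\infty$ if there is no such set. The operation is elicitability-expanding relative to some linear features if and only if $\tau\le M-1$, and then $N^*=\tau$.*

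With constraints, no equivalent condition can be tested in polynomial time unless P = NP.

**Proposition 4.8.** *Given rational $C$ and a rational operation, it is NP-complete to decide whether the operation is elicitability-expanding relative to some linear features. This holds even when $C$ has entries in $\{0,\pm1\}$ and $x^{(A)}=\sum_kx^{(k)}$. The problem can be decided with at most $(L+M)^K$ linear programs.*

### 4.4 Main lemma: Elicitability for given features

All of our proofs start from the following lemma, which is the counterpart of AJ's Lemma 4.7. Write $D_\alpha=\{d:\alpha d\gg0\}$.

**Lemma 4.9.** *Let $x\in\mathcal B$ be nonzero.*

1. *$x$ is elicitable if and only if no $z\in\mathcal B_x$ has $F(z)\gg F(x)$.*
2. *If $\mathcal B$ is convex and the features are concave, then $x$ is elicitable if and only if it maximizes $\nu\cdot F$ over $\mathcal B_x$ for some probability vector $\nu$. In this case AJ's rewards and ours elicit the same outputs.*
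3. *For linear features, $x$ is elicitable if and only if $T(x)\cap D_\alpha=\emptyset$.*

## 5 Discussion

The two linearity assumptions in AJ's theorem play different roles. Linearity of the constraints is inessential, since the covering condition (1) governs every feasible set. Linearity of the features is the source of the impossibility results, which almost disappear under slight concavity. A designer who concludes that an operation can never help is therefore relying on an assumption about how prompts act.

**Model limitations and extensions.** Like AJ, we assume exact maximization and call an output elicitable if it is one of the maximizers. The reward gaps in Corollary 4.5 shrink with $\varepsilon$, so noisy agents would need a quantitative theory. For non-conic sets we determine the least rank of $\alpha$ for each operation, but the least number of rows only in the worst case. We also leave open the complexity of deciding whether $N^*\le N$ for a fixed $N\ge2$.

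## Appendix A: Proofs for Section 4

We use three standard facts [Rockafellar, 1970, §§11, 19, 21].

- **Separation.** Disjoint nonempty convex sets in $\mathbb R^n$ are weakly separated by a nonzero linear form. If one is compact and the other closed, they are separated with a positive gap.
- **Minkowski–Weyl.** A finitely generated convex cone is an intersection of finitely many closed linear halfspaces, and conversely.
- **Helly.** A finite family of convex sets in $\mathbb R^n$ with empty intersection has a subfamily of at most $n+1$ sets with empty intersection.

We abbreviate $T_A=T(x^{(A)})$ and $T_k=T(x^{(k)})$. We also use the following observation, in which one may take $z'=\|x\|z/\|z\|$, or $z'=x$ if $z=0$.

> $(*)$ If $\mathcal B$ is a cone and $x\in\mathcal B$ is nonzero, then every $z\in\mathcal B_x$ satisfies $z\le z'$ for some $z'\in\mathcal B$ with $\|z'\|=\|x\|$.

### A.1 Proof of Lemma 4.9

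*Part 1.* A budget that admits $x$ admits all of $\mathcal B_x$. A point $z\in\mathcal B_x$ with $F(z)\gg F(x)$ then earns strictly more under every reward. If there is no such $z$, then $x$ is elicited by $E=\|x\|$ and $R(w)=\min_j(w_j-F_j(x))$.

*Part 2.* Let $x$ be elicitable. The set $\{w:w\le F(z)\text{ for some }z\in\mathcal B_x\}$ is convex, and by part 1 it misses $\{F(x)+u:u\gg0\}$. Separation gives $\nu\ne0$ with $\nu\cdot F(z)\le\nu\cdot(F(x)+u)$ for all $z\in\mathcal B_x$ and all $u\gg0$. This forces $\nu\ge0$, so we may normalize $\nu$ to a probability vector. Letting $u\to0$ shows that $x$ maximizes $\nu\cdot F$ over $\mathcal B_x$.

The reward $w\mapsto\nu\cdot w$ belongs to AJ's class, which is contained in ours. This proves the converse and the last sentence.

*Part 3.* By part 1, $x$ is inelicitable exactly when $z-x\in D_\alpha$ for some $z\in\mathcal B_x$. Any such vector lies in $T(x)$. Conversely, suppose that the open set $D_\alpha$ meets $T(x)$. Then it contains a vector $t(z-x)-v$ as in Definition 3.1. Since $\alpha v\ge0$, we get $t\alpha(z-x)\gg0$, and so $z-x\in D_\alpha$. ∎

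### A.2 Proof of Theorem 4.2

Suppose that $x^{(A)}\in\mathcal B$. By Lemma 4.9, there is $d\in T_A\cap D_\alpha$, and $D_\alpha$ misses every $T_k$. The set $D_\alpha$ contains a ball of some radius $\delta>0$ around $d$, and it is invariant under translation by $\ker\alpha$. Hence $d+\ker\alpha$ has distance at least $\delta$ from every $T_k$. Its codimension is $\operatorname{rank}\alpha\le r$. ∎

### A.3 Proof of Theorem 4.1

**Feasibility expansion.** As in AJ, take the single feature $\|z\|$. Every nonzero feasible output is then elicitable, and $x^{(A)}$ is not.

**Direction expansion.** Write the affine subspace as $d+U$, where $d\in T_A$ and $U$ is a linear subspace of codimension at most $r$. For small $\delta>0$, the vector $d'=d-\delta\mathbf 1$ satisfies $(d'+U)\cap T_k=\emptyset$ for all $k$. Define the finitely generated cone
$$G=\{\lambda d'+u+v:\ \lambda\ge0,\ u\in U,\ v\ge0\}.$$
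Its interior contains $d=d'+\delta\mathbf 1$.

We claim that $\operatorname{int}G$ misses every $T_k$. Suppose that $w\in T_k\cap\operatorname{int}G$. Then $w-\eta d'\in G$ for some $\eta>0$. Hence $w=\lambda d'+u+v$ with $\lambda>0$, $u\in U$ and $v\ge0$. It follows that
$$d'+u/\lambda=(w-v)/\lambda\in T_k,$$
which contradicts the choice of $d'$.

Since $0\in T_k$, the claim gives $G\ne\mathbb R^M$. By Minkowski–Weyl, $G=\{w:\alpha w\ge0\}$ for a matrix $\alpha$ with at least one row and no zero row. Then $\operatorname{int}G=D_\alpha$. The rows of $\alpha$ are nonnegative because $G$ contains the orthant. They are orthogonal to $U$ because $G\supseteq U$, so $\operatorname{rank}\alpha\le r$. By Lemma 4.9, every input is elicitable and the aggregate is not.

**Reducing the number of rows on a cone.** Let $\mathcal B$ be a cone and let $\alpha$ be as above. By $(*)$ and Lemma 4.9, there is $y\in\mathcal B$ such that $h=y-x^{(A)}$ satisfies $\mathbf 1\cdot h=0$ and $\alpha h\gg0$.

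Let $a_j$ be the orthogonal projection of $\alpha_j$ onto $\mathbf 1^\perp$, so that $a_j\cdot h=\alpha_j\cdot h>0$. The span $V$ of the $a_j$ has dimension $s$ with $1\le s\le\min\{r,M-1\}$. The finitely many points $a_j/(a_j\cdot h)$ lie in the affine space $\{b\in V:b\cdot h=1\}$, which has dimension $s-1$. Choose a simplex in this space that contains them, with vertices $b_1,\dots,b_s$. Let $\beta$ have rows $b_i+\Lambda\mathbf 1$, with $\Lambda$ large enough to make every entry positive.

Every entry of $\beta h$ equals $1$, so the aggregate is inelicitable under $\beta$. Suppose that some $x^{(k)}$ were inelicitable under $\beta$. By $(*)$, there would be $z\in\mathcal B$ with $z-x^{(k)}\in\mathbf 1^\perp$ and $b_i\cdot(z-x^{(k)})>0$ for all $i$. Each $a_j$ is a positive multiple of a convex combination of the $b_i$. Therefore
$$\alpha_j\cdot(z-x^{(k)})=a_j\cdot(z-x^{(k)})>0\quad\text{for all }j.$$
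This contradicts the elicitability of $x^{(k)}$ under $\alpha$. ∎

### A.4 Proof of Proposition 4.7

Suppose that $\tau\le M-1$, and let $J$ attain $\tau$. Use the features $F_j(z)=\|z\|-z_j$ for $j\in J$. Each input vanishes at some $j\in J$, so it maximizes $F_j$ at its own budget. Starting from $x^{(A)}$, move a small amount of mass from every coordinate in $J$ to a coordinate outside $J$. This strictly increases every feature. So the operation is elicitability-expanding and $N^*\le\tau$.

Conversely, let the operation be elicitability-expanding relative to a matrix $\alpha$ with $N^*$ rows. Theorems 4.1 and 4.2 give $N^*\le M-1$. For $i\in[M]$, let $Y_i$ be the set of probability vectors $\nu\in\mathbb R^{N^*}$ for which coordinate $i$ of $\nu^\top\alpha$ is a largest coordinate. These sets are convex and lie in an affine space of dimension $N^*-1$.

By Lemma 4.9(2), a nonzero $x\ge0$ is elicitable exactly when $\bigcap_{i\in S(x)}Y_i\ne\emptyset$. Since $x^{(A)}$ is inelicitable, Helly's theorem gives $J\subseteq S(x^{(A)})$ with $|J|\le N^*$ and $\bigcap_{i\in J}Y_i=\emptyset$. No $S(x^{(k)})$ can contain $J$. Hence $\tau\le N^*\le M-1$. ∎

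### A.5 Proof of Theorem 4.3

Feasibility expansion has $N^*=1$. For the upper bounds, we may therefore assume that $x^{(A)}\in\mathcal B$.

**Upper bound for cones.** The bound $M-1$ follows from Theorems 4.1 and 4.2.

**Upper bound for convex sets.** Let $\alpha$ make the operation elicitability-expanding. By Lemma 4.9(2), each $x^{(k)}$ maximizes $\nu_k^\top\alpha z$ over $z\in\mathcal B_{x^{(k)}}$ for some probability vector $\nu_k$. Use the $K$ rows $\nu_k^\top\alpha$ as features. The inputs stay elicitable. A point that strictly improves on $x^{(A)}$ in all the old features also does so in all the new ones. Hence $N^*\le K$.

**Upper bound for arbitrary sets.** By (1), choose $d\in T_A$ outside every $T_k$. Choose $\delta>0$ so that $d'=d-\delta\mathbf 1$ is outside every $T_k$ and has no zero coordinate. We have $\mathbf 1\cdot d'<0$. We also have $d'\not\le0$, since $T_k$ contains all nonpositive vectors. So the sets $P$ and $Z$ of positive and negative coordinates of $d'$ are both nonempty.

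Let $\alpha$ have the nonnegative rows $e_i/d'_i-e_j/d'_j$ for $(i,j)\in P\times Z$. There are at most $\lfloor M^2/4\rfloor$ of them. Since $\alpha d'=0$, we have $\alpha d\gg0$, so the aggregate is inelicitable.

Suppose that $w\in D_\alpha\cap T_k$. Then $\min_{i\in P}w_i/d'_i>\max_{j\in Z}w_j/d'_j$. Choose $\mu\ne0$ strictly between these two numbers, so that $w\gg\mu d'$. If $\mu>0$, then $d'\in T_k$. If $\mu<0$, then $\mathbf 1\cdot w>\mu\,\mathbf 1\cdot d'>0$. Both are impossible, so every input is elicitable.

**Lower bound on the orthant.** Let $n=\min\{K,M-1\}$. Take the inputs $\mathbf 1-e_1,\dots,\mathbf 1-e_n$, with repetitions if $K>n$, and the aggregate $\mathbf 1$. Proposition 4.7 gives $N^*=n$.

**Lower bound on a polytope.** Split $[M]$ into a set $P$ of size $\lfloor M/2\rfloor$ and a set $Z$ of size $\lceil M/2\rceil$, with indicator vectors $\mathbf 1_P$ and $\mathbf 1_Z$. For $(i,j)\in P\times Z$, put
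$$d=\mathbf 1_P-2\cdot\mathbf 1_Z,\qquad w^{ij}=5\cdot\mathbf 1_P-6\cdot\mathbf 1_Z-e_i-2e_j,$$
$$x^{(A)}=500\cdot\mathbf 1,\qquad x^{ij}=x^{(A)}+200d+4(e_i+e_j).$$
Let $\mathcal B$ be the convex hull of $x^{(A)}$ and all the points $x^{ij}$ and $x^{ij}+w^{ij}$. These points are positive, and
$$\|x^{ij}+w^{ij}\|<\|x^{ij}\|<\|x^{(A)}\|.$$
As inputs, take $n=\min\{K,\lfloor M^2/4\rfloor\}$ distinct points $x^{ij}$, with repetitions if $K>n$.

*The operation is elicitability-expanding.* Use the rows $q^{ij}=2e_i+e_j$ for all $(i,j)\in P\times Z$. With brackets denoting indicators,
$$q^{ij}\cdot(x^{i'j'}-x^{(A)})=8[i=i']+4[j=j'],\qquad q^{ij}\cdot w^{i'j'}=4-2[i=i']-2[j=j'].$$
So $q^{ij}\cdot(z-x^{(A)})\le12$ on $\mathcal B$, with equality at $z=x^{ij}$. Every input is therefore elicitable. The average of all the $x^{ij}$ lies in $\mathcal B_{x^{(A)}}$ and strictly improves on $x^{(A)}$ in every feature.

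*At least $n$ features are needed.* Let $\alpha$ be any matrix that makes the operation elicitability-expanding, and put $h=d+\frac1{20}\mathbf 1$. Each generator $z\neq x^{(A)}$ of $\mathcal B$ satisfies
$$z-x^{(A)}\le200d+8\cdot\mathbf 1\le200h.$$
So every $z\in\mathcal B$ satisfies $z-x^{(A)}\le th$ for some $t\ge0$. Since $x^{(A)}$ is inelicitable, it follows that $\alpha h\gg0$.

Each input $x^{ij}$ is elicitable, and $x^{ij}+w^{ij}\in\mathcal B_{x^{ij}}$. Hence some row $p$ of $\alpha$ has $p\cdot w^{ij}\le0$. Now take distinct pairs $(i,j)$ and $(i',j')$, and let $\sigma=w^{ij}+w^{i'j'}$.

- If $i\ne i'$, then $\sigma$ is at least $9$ on $P$ and at least $-16$ on $Z$, so $\sigma\ge8.5h$.
- If $j\ne j'$, then $\sigma$ is at least $8$ on $P$ and at least $-14$ on $Z$, so $\sigma\ge7.5h$.

In either case $p\cdot\sigma>0$ for every row $p$. No row can therefore be nonpositive on both $w^{ij}$ and $w^{i'j'}$, and $\alpha$ has at least $n$ rows. ∎

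### A.6 Proof of Theorem 4.4

If $x^{(A)}\notin\mathcal B$, all three statements hold, using $N$ copies of the feature $\|z\|$. Assume that $x^{(A)}\in\mathcal B$. Statement 3 clearly implies statement 1.

**Statement 1 implies statement 2.** By Lemma 4.9, some $y\in\mathcal B_{x^{(A)}}$ has $F(y)\gg F(x^{(A)})$. Define
$$I_j=\{k:\ \|x^{(k)}\|\ge\|y\|,\ F_j(x^{(k)})\ge F_j(y)\}.$$
If $\|x^{(k)}\|\ge\|y\|$, then $y\in\mathcal B_{x^{(k)}}$. Since $x^{(k)}$ is elicitable, $k$ then lies in some $I_j$. By quasiconcavity, every $v\in H_j$ has $F_j(v)\ge F_j(y)>F_j(x^{(A)})$. Since $F_j$ is nondecreasing, $v\not\le x^{(A)}$.

**Statement 2 implies statement 3.** The compact convex set $H_j$ misses the closed convex set $x^{(A)}-\mathbb R^M_{\ge0}$. Separation gives $p_j$ and $c_j$ with
$$p_j\cdot v>c_j>p_j\cdot(x^{(A)}-u)\qquad\text{for all }v\in H_j,\ u\ge0.$$
In particular, $p_j\ge0$.

Call an input *small* if its norm is less than $\|y\|$. Choose $E_0<\|y\|$ above the norm of every small input. For $\varepsilon,\Lambda>0$, define on $\mathbb R^M$
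$$F_j(z)=\varepsilon\,\mathbf 1\cdot z+\min\{0,\ p_j\cdot z-c_j,\ \Lambda(\mathbf 1\cdot z-E_0)\}.$$
This is the minimum of three affine functions with positive slopes in every coordinate. For large $\Lambda$, the minimum is attained only by:

- the first piece, at $y$ and at each $x^{(k)}$ with $k\in I_j$;
- the second piece, at $x^{(A)}$, where we use $\|x^{(A)}\|\ge\|y\|>E_0$;
- the third piece, at each small input.

The first and third pieces are increasing functions of $\mathbf 1\cdot z$ alone, and they bound $F_j$ from above. So an input at which $F_j$ equals one of these pieces maximizes $F_j$ at its own budget. Every input is small or is indexed by some $I_j$, so every input is elicitable. For small $\varepsilon$ and every $j$,
$$F_j(y)-F_j(x^{(A)})=\varepsilon\big(\|y\|-\|x^{(A)}\|\big)+c_j-p_j\cdot x^{(A)}>0.$$
Hence the aggregate is inelicitable.

Finally, convolve $F_j$ with a smooth even probability density supported on a small ball. The result is smooth, concave and strictly increasing in every coordinate. Convolution with this density fixes affine functions, so the result stays below all three pieces. If the ball is small enough, the values at $y$, at $x^{(A)}$ and at the inputs listed above are unchanged, because $F_j$ is affine near those points. The preceding argument therefore still applies. Subtracting the value at $0$ makes each feature nonnegative on the orthant. ∎

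### A.7 Proof of Corollary 4.5

*Part 1.* An aggregate equal to an input is elicitable whenever that input is. Suppose instead that $v_k=x^{(k)}-x^{(A)}\ne0$ for all $k$.

The convex set $\{z\in\mathcal B:\|z\|=\|x^{(A)}\|\}$ has dimension at least two. It therefore contains a point $y$ that lies on none of the lines $x^{(A)}+\mathbb Rv_k$. Put $d=y-x^{(A)}$. Then $d\ne0$, $\mathbf 1\cdot d=0$, and no $v_k$ is a multiple of $d$. So there is $\ell\in d^\perp$ with $\ell\cdot v_k\ne0$ for all $k$.

Choose $\eta>0$ with $\eta|d\cdot v_k|<|\ell\cdot v_k|$ for all $k$. Choose $\Lambda\ge0$ so that both vectors $p_\pm=\pm\ell+\eta d+\Lambda\mathbf 1$ are nonnegative. Let
$$I_\pm=\{k:\ \|x^{(k)}\|\ge\|y\|,\ \pm\ell\cdot v_k>0\}.$$
Then $p_\pm\cdot d>0$. For $k\in I_\pm$ we have $\mathbf 1\cdot v_k\ge0$, and hence $p_\pm\cdot v_k>0$. So every point $v$ of the corresponding hull $H_\pm$ has $p_\pm\cdot v>p_\pm\cdot x^{(A)}$, which rules out $v\le x^{(A)}$. This is hull escape of order two, and Theorem 4.4 applies.

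*Part 2.* For positively homogeneous features on a cone, Lemma 4.9(1) shows that elicitability is invariant under positive scaling. So rescale the inputs and the aggregate to norm one. The aggregate still differs from every input, and the construction in part 1 now has $I_+\cup I_-=[K]$. Let $c_\pm=\min_{v\in H_\pm}p_\pm\cdot v$, and for $\theta>0$ define
$$F_\pm(z)=\|z\|+\theta\min\{0,\ p_\pm\cdot z-c_\pm\|z\|\}.$$
For small $\theta$, these features have the required form on the orthant. They satisfy $F_\pm(z)\le\|z\|$, with equality at $y$ and at the inputs indexed by $I_\pm$. So every input is elicitable. The aggregate is not, since $F_\pm(x^{(A)})<1=F_\pm(y)$. ∎

### A.8 Proof of Corollary 4.6

For nonzero $x\in\mathcal B$, let
$$W(x)=\{d:\ \mathbf 1\cdot d=0,\ g\cdot d\le0\text{ for all }g\in\Gamma(x)\}.$$
We claim that $T(x)=W(x)-\mathbb R^M_{\ge0}$. If $d\in W(x)$, then $x+td\in\mathcal B_x$ for small $t>0$, which gives one inclusion. For the other, $(*)$ shows that every $z\in\mathcal B_x$ has $z-x\le z'-x$ with $z'-x\in W(x)$. The cone $W(x)-\mathbb R^M_{\ge0}$ is finitely generated and hence closed, so it contains $T(x)$. This proves the claim, and it follows that $T(x)\cap\mathbf 1^\perp=W(x)$.

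Now let $d\in W(x^{(A)})$ and $v\ge0$. If $d-v$ lies in no $T_k$, then neither does $d$. So (1) is equivalent to $W(x^{(A)})\not\subseteq\bigcup_kW(x^{(k)})$, which is the stated condition.

That condition always implies $\Gamma(x^{(k)})\not\subseteq\Gamma(x^{(A)})$ for every $k$. Under linear independence, we can solve the system consisting of $\mathbf 1\cdot d=0$, the equations $g\cdot d=0$ for $g\in\Gamma(x^{(A)})$, and the equations $g\cdot d=1$ for $g\in\bigcup_k\Gamma(x^{(k)})\setminus\Gamma(x^{(A)})$. This proves the converse. ∎

### A.9 Proof of Proposition 4.8

**Membership in NP.** Feasibility expansion can be checked directly. Otherwise, by Corollary 4.6, it suffices to guess one $g_k\in\Gamma(x^{(k)})$ for each $k$ and test the linear system
$$\mathbf 1\cdot d=0,\qquad g\cdot d\le0\ \ (g\in\Gamma(x^{(A)})),\qquad g_k\cdot d\ge1\ \ (k\in[K]).$$
There are at most $(L+M)^K$ guesses.

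**Hardness.** We reduce from 3-SAT. Take a nonempty formula in which no clause contains both a variable and its negation. Append one clause on three fresh variables, so that every literal is absent from some clause.

Use one coordinate for each literal $\ell$, and write $\bar\ell$ for its negation. Let $C$ state, by pairs of opposite inequalities, that $x_\ell+x_{\bar\ell}$ has the same value for every variable. For clause $k$, set
$$x^{(k)}_\ell=\begin{cases}0&\text{if }\ell\text{ is in the clause},\\2&\text{if }\bar\ell\text{ is in the clause},\\1&\text{otherwise.}\end{cases}$$
These vectors are feasible, and $x^{(A)}=\sum_kx^{(k)}$ is feasible and strictly positive.

Every row of $C$ is tight at every feasible point. So the first condition of Corollary 4.6 says exactly that $d_{\bar\ell}=-d_\ell$ for all $\ell$. Such a vector has $Cd=0$. The second condition then says that every clause contains a literal $\ell$ with $d_\ell<0$.

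Given such a $d$, declaring $\ell$ true whenever $d_\ell<0$ is consistent and satisfies every clause. Conversely, given a satisfying assignment, take $d_\ell=-1$ on true literals and $d_\ell=1$ on false ones. The operation is therefore elicitability-expanding relative to some linear features exactly when the formula is satisfiable. ∎
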